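\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\title{Rapid Stabilization with the Gramian as Scalar Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\om}{\omega}
\newcommand{\Lom}{\Lambda_{\omega}}
\newcommand{\ILom}{\Lambda_{\omega}^{-1}}
\newcommand{\Tom}{T_{\omega}}
\newcommand{\eom}{e_{\omega}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wJ}{\widetilde{J}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\loc}{\mathrm{loc}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}

\begin{document}

\begin{abstract}
We give a short proof of A. Vest's theorem on the feedback of V. Komornik. The setting is a strongly continuous group on a Hilbert space, with a possibly unbounded control operator that satisfies the direct and observability inequalities. The theorem says that the (suitably extended) closed-loop operator generates a group, which satisfies the variation of constants formula and an energy identity for all initial data, and decays at the prescribed rate. Once the weighted Gramian is taken as the scalar product, all of this follows from one identity and the product rule. The proof needs no trace theorem for the inhomogeneous equation, no integral Riccati equation and no regularization of the control operator.
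\end{abstract}

\maketitle

\section{Introduction}

Let a time-reversible linear system be governed by
\begin{equation*}
\begin{cases}
x'(t)=Ax(t)+Bu(t),\\
x(0)=x_0,
\end{cases}
\end{equation*}
where $A$ generates a group and $B$ may be unbounded, as it is for a boundary control. The problem of \emph{rapid stabilization} is to find, for each $\om>0$, a feedback $u=Fx$ such that the \emph{closed-loop problem}
\begin{equation}\label{closedloop}
x'=(A+BF)x,\qquad x(0)=x_0,
\end{equation}
is well posed and its solutions decay at least like $e^{-\om t}$.

Feedbacks of the form $F=-B^*\Lambda^{-1}$, with $\Lambda$ a controllability Gramian, go back to D. L. Lukes \cite{Lukes} and D. L. Kleinman \cite{Kleinman} in finite dimension, and to M. Slemrod \cite{Slemrod} for bounded control operators. For unbounded ones, V. Komornik \cite{K97} found a weighted Gramian $\Lom$ that solves an algebraic Riccati equation and gives the decay rate $\om$.

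A. Vest \cite{V1} justified this method in terms of semigroups. He proved that the closed-loop operator generates a group $U(t)$, that this group satisfies the variation of constants formula, and that it satisfies an energy identity (a representation formula for $\ILom$) from which the decay follows. The work lies in the two formulas. Following F. Flandoli \cite{Flan87}, he inserts the Duhamel formula of a dual group into an integral form of the Riccati equation and shows that the remainders cancel. This takes a trace theorem for the inhomogeneous dual equation, a regularization by resolvents and several interchanges of integrals.

In a second paper \cite{V2}, Vest deduced generation and decay directly from the algebraic Riccati equation. These are the shortest earlier proofs of those two points that we know. That paper does not prove the representation formula, and it refers back to \cite{V1} for the variation of constants formula. Y. Ma, G. Wang and H. Yu \cite{MWY} later proved both formulas for another Gramian, again by means of a separate trace estimate and of Duhamel expansions (see Lemmas 2.4 and 2.5 and Section 3 there). H.-M. Nguyen \cite{Nguyen} treats a general class of Riccati equations by coupling the state equation with a dual one. His results include dynamic feedbacks and nonlinear systems, and we make no step-by-step comparison with that approach.

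\bigskip
Here we prove all the results of \cite{V1} on the closed-loop problem, under the same hypotheses, by a single short argument. The feedback is recalled in section \ref{Setting}, the proof is in section \ref{WP}, and section \ref{Relation} matches our statement with those of \cite{V1}. There are three simplifications.
\begin{itemize}
\item[\textbullet] \emph{The Gramian is used as the scalar product.} Then $\Lom=I$, $F=-B^*$, and the closed-loop and dual groups are one and the same. The Riccati equation is obtained by sliding the weight along the time axis. Only the weight is differentiated, so the detour through $D((A^*)^2)$ made in \cite{V1} disappears.
\item[\textbullet] \emph{The two formulas are the same identity.} They come from the derivative of the scalar product of $U(s)x_0$ with a test function, for two choices of that function. No remainder appears.
\item[\textbullet] \emph{The regularity of the feedback comes last.} In \cite{V1} a trace theorem is needed before the formulas can be written. We write them for data in the domain of the generator, where every term is continuous in time. The energy identity then bounds $FU(\cdot)x_0$ in $L^2$, which is the estimate needed to pass to all data.
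\end{itemize}

The theorem is due to Komornik and Vest, and the tools are classical. The dual group comes from \cite{V1} and the norm $\|\cdot\|_\om$ from \cite{K97}. Reading the generator off the Riccati equation, and obtaining the decay by differentiating this norm, are the arguments of \cite[Theorem 3.1 and Proposition 4.1]{V2}. Testing against solutions of the adjoint equation is the usual transposition method (see e.g. J. M. Ball \cite{Ball}). Differentiating a Gramian along the flow, and deducing an $L^2$ output bound from a Lyapunov equation, are standard for infinite-time Gramians (see M. Tucsnak and G. Weiss \cite[Section 5.1]{TW}). Our contribution is to observe that, used in this order, they replace the whole Flandoli-type argument.

\section{A review of the setting and of the feedback}\label{Setting}

\subsection{Hypotheses and notation}
Let $H$ (states) and $G$ (controls) be Hilbert spaces with duals $H'$ and $G'$.\footnote{Over the complex field we take antiduals, so that brackets and scalar products are linear in the first variable and antilinear in the second.} We write $J:G'\to G$ for the Riesz isomorphism. A bracket without subscript is the pairing of $H$ with $H'$. The hypotheses are those of \cite{K97,V1}.
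\begin{itemize}
\item[\textbullet] {\bf(H1)} $A$ generates a strongly continuous group $e^{tA}$ on $H$. Hence $A^*$ generates the group $e^{tA^*}=(e^{tA})^*$ on $H'$. We give $D(A^*)$ its graph norm, so that $H\subset D(A^*)'$.
\item[\textbullet] {\bf(H2)} $B\in L(G,D(A^*)')$. Its adjoint is $B^*\in L(D(A^*),G')$.
\item[\textbullet] {\bf(H3)} (\emph{Direct inequality.}) For each $\tau>0$ there is $c_1(\tau)>0$ with
\begin{equation*}
\int_0^\tau\|B^*e^{-sA^*}y\|_{G'}^2\,ds\le c_1(\tau)\|y\|_{H'}^2,\qquad y\in D(A^*).
\end{equation*}
\item[\textbullet] {\bf(H4)} (\emph{Observability inequality.}) There are $T>0$ and $c_2>0$ with
\begin{equation*}
\int_0^T\|B^*e^{-sA^*}y\|_{G'}^2\,ds\ge c_2\|y\|_{H'}^2,\qquad y\in D(A^*).
\end{equation*}
\end{itemize}
Applying (H3) to $e^{-aA^*}y$ gives a bound of the same kind on any interval $(a,a+\tau)$. So the map that sends $y$ to the function $s\mapsto B^*e^{-sA^*}y$ extends continuously from $H'$ into $L^2_{\loc}(\R;G')$. We use the same notation for the extension.

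The relation
\begin{equation}\label{ext}
\la \wA x,y\ra_{D(A^*)',D(A^*)}:=\la x,A^*y\ra,\qquad x\in H,\ y\in D(A^*),
\end{equation}
defines $\wA\in L(H,D(A^*)')$. It agrees with $A$ on $D(A)$ by the definition of $A^*$, and it is the only such bounded extension because $D(A)$ is dense.

We use two textbook facts about the generator $\mathcal A$ of a strongly continuous group (see \cite[Sections 1.2, 1.6 and 3.1]{Pazy}).
\begin{itemize}
\item[\textbullet] {\bf(S1)} $\mathcal A$ is closed and densely defined. For $x\in D(\mathcal A)$, the orbit $e^{t\mathcal A}x$ stays in $D(\mathcal A)$ and is of class $C^1$, with derivative $\mathcal Ae^{t\mathcal A}x$. In particular it is continuous for the graph norm.
\item[\textbullet] {\bf(S2)} If $P$ is bounded, then $\mathcal A+P$, with domain $D(\mathcal A)$, generates a strongly continuous group. The two graph norms are equivalent.
\end{itemize}

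\subsection{The feedback}
Fix $\om>0$, take $T$ from (H4), and put $\Tom:=T+\frac1{2\om}$. Komornik's weight is
\begin{equation*}
\eom(s):=
\begin{cases}
e^{-2\om s}, & s\le T,\\
2\om e^{-2\om T}(\Tom-s), & s\ge T.
\end{cases}
\end{equation*}
It is of class $C^1$ on $\R$, and
\begin{equation}\label{weight}
\eom(0)=1,\qquad \eom(\Tom)=0,\qquad -\eom'\ge 2\om\eom\ge0\quad\text{on }[0,\Tom].
\end{equation}
For $y,z\in D(A^*)$, the function
\begin{equation*}
\varphi_{y,z}(s):=(B^*e^{-sA^*}y,B^*e^{-sA^*}z)_{G'}
\end{equation*}
is continuous on $\R$, by (S1) and (H2). By (H3), the formulas
\begin{equation}\label{gram}
\la\Lom y,z\ra:=\int_0^{\Tom}\eom(s)\varphi_{y,z}(s)\,ds,\qquad
\la Qy,z\ra:=-\int_0^{\Tom}\eom'(s)\varphi_{y,z}(s)\,ds
\end{equation}
define self-adjoint operators $\Lom,Q\in L(H',H)$, and $Q\ge2\om\Lom$ by \eqref{weight}. By (H4) we have $\la\Lom y,y\ra\ge c_2e^{-2\om T}\|y\|_{H'}^2$. Hence $\Lom$ is invertible, and
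\begin{equation*}
(x_0,x_1)_\om:=\la x_0,\ILom x_1\ra
\end{equation*}
is a scalar product on $H$ whose norm $\|\cdot\|_\om$ is equivalent to the original one. We set
\begin{equation*}
K:=\ILom Q\in L(H'),\qquad F:=-JB^*\ILom:\Lom D(A^*)\to G.
\end{equation*}

\section{Well-posedness of the closed-loop problem and exponential decay}\label{WP}

By (S2), the operator $-A^*-K$ with domain $D(A^*)$ generates a strongly continuous group $V(t)$ on $H'$.

\begin{deff}[\cite{V1}]
For $x_0\in H$, the \emph{mild solution} of \eqref{closedloop} is
\begin{equation*}
U(t)x_0:=\Lom V(t)\ILom x_0 .
\end{equation*}
\end{deff}

\begin{thm}[Komornik \cite{K97}, Vest \cite{V1}]\label{main}
Assume {\rm(H1)--(H4)} and let $\om>0$.
\begin{itemize}
\item[(a)] $U(t)$ is a strongly continuous group on $H$, with generator
\begin{equation*}
A_U=\Lom(-A^*-K)\ILom,\qquad D(A_U)=\Lom D(A^*),
\end{equation*}
and $A_Ux=\wA x+BFx$ for every $x\in D(A_U)$.
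\item[(b)] The map $x_0\mapsto FU(\cdot)x_0$, defined on $D(A_U)$, has a unique continuous extension from $H$ into $L^2_{\loc}(\R;G)$, for which we keep the same notation.
\item[(c)] For all $x_0\in H$, $y\in H'$ and $t\in\R$,
\begin{equation}\label{VC}
\la U(t)x_0,y\ra=\la e^{tA}x_0,y\ra+\int_0^t\la FU(s)x_0,B^*e^{(t-s)A^*}y\ra_{G,G'}\,ds.
\end{equation}
\item[(d)] For all $x_0,x_1\in H$ and $t\in\R$,
\begin{multline}\label{energy}
(x_0,x_1)_\om=(U(t)x_0,U(t)x_1)_\om+\int_0^t\la U(s)x_0,K\ILom U(s)x_1\ra\,ds\\
+\int_0^t(FU(s)x_0,FU(s)x_1)_G\,ds.
\end{multline}
\item[(e)] For all $x_0\in H$ and $t\ge0$, we have $\|U(t)x_0\|_\om\le e^{-\om t}\|x_0\|_\om$.
\end{itemize}
\end{thm}

\bigskip
\emph{The Gramian as scalar product.}
We have $\la x,y\ra=(x,\Lom y)_\om$ for $x\in H$ and $y\in H'$. In other words, $\Lom$ is the Riesz isomorphism of the Hilbert space $(H,(\cdot,\cdot)_\om)$. Until the end of this section we use it to identify $H'$ with $H$, and we identify $G'$ with $G$ through $J$. Explicitly, the symbols $A^*$, $D(A^*)$, $K$ and $B^*$ now stand for $\Lom A^*\ILom$, $\Lom D(A^*)$, $\Lom K\ILom$ and $JB^*\ILom$. The bracket becomes $(\cdot,\cdot)_\om$, and
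\begin{equation*}
\Lom=I,\qquad K=Q\ge2\om I,\qquad F=-B^*,\qquad U(t)=V(t).
\end{equation*}
In particular $U(t)$ is a strongly continuous group with generator
\begin{equation*}
A_U=-A^*-K,\qquad D(A_U)=D(A^*),
\end{equation*}
which is the first half of (a). The rest follows from Komornik's Riccati equation, which now takes the following form.

\begin{lem}\label{slide}
For all $x,z\in D(A^*)$,
\begin{equation}\label{ric}
(A_Ux,z)_\om=(x,A^*z)_\om-(B^*x,B^*z)_G.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{ext} and the definition of $B^*$, the right side of \eqref{ric} equals $\la\wA x+BFx,z\ra_{D(A^*)',D(A^*)}$. As $z\in D(A^*)$ is arbitrary, this completes (a).

\medskip
{\bf First step: regular data.}
Let $x_0,x_1,y\in D(A^*)$ and put $x(s):=U(s)x_0$. By (S1) and (S2), $x$ belongs to $C^1(\R;H)\cap C(\R;D(A^*))$. For any function $z$ in this class, the product rule and \eqref{ric} give
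\begin{equation}\label{key}
\frac{d}{ds}(x,z)_\om=(x,z'+A^*z)_\om-(B^*x,B^*z)_G,
\end{equation}
where all terms are continuous in $s$. We integrate from $0$ to $t$, for two choices of $z$.
\begin{itemize}
\item[\textbullet] If $z(s)=e^{(t-s)A^*}y$, then $z'+A^*z=0$, and we get \eqref{VC}.
\item[\textbullet] If $z(s)=U(s)x_1$, then $z'+A^*z=-Kz$, and we get \eqref{energy}.
\end{itemize}

\medskip
{\bf Second step: the estimate.}
Take $z=x$ in \eqref{key}. Since $K\ge2\om I$,
\begin{equation*}
\frac{d}{ds}\|x\|_\om^2+2\om\|x\|_\om^2+\|Fx\|_G^2\le0.
\end{equation*}
Multiplying by $e^{2\om s}$ and integrating, we find for all real $a\le b$ and all $x_0\in D(A^*)$
\begin{equation}\label{est}
e^{2\om b}\|U(b)x_0\|_\om^2+\int_a^be^{2\om s}\|FU(s)x_0\|_G^2\,ds\le e^{2\om a}\|U(a)x_0\|_\om^2.
\end{equation}

\medskip
{\bf Third step: all data.}
The operator $U(a)$ is bounded and $D(A^*)$ is dense in $H$. So the bound on the integral in \eqref{est} gives (b), and the bound on the first term, with $a=0$ and $b=t$, gives (e). By (b), (H3) and the Cauchy--Schwarz inequality, each term of \eqref{VC} is continuous in $(x_0,y)\in H\times H$, and each term of \eqref{energy} is continuous in $(x_0,x_1)\in H\times H$. Both identities hold on $D(A^*)\times D(A^*)$ by the first step, hence everywhere. This proves (c) and (d).
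\end{proof}

\begin{proof}[Proof of Lemma \ref{slide}]
Replacing $x$ and $z$ by $e^{-tA^*}x$ and $e^{-tA^*}z$ changes $\varphi:=\varphi_{x,z}$ into $\varphi(\cdot+t)$. So \eqref{gram} gives
\begin{equation*}
(e^{-tA^*}x,e^{-tA^*}z)_\om=\int_t^{t+\Tom}\eom(s-t)\varphi(s)\,ds.
\end{equation*}
We differentiate at $t=0$. On the right, Leibniz's rule applies because $\eom$ is $C^1$ and $\varphi$ is continuous. Using \eqref{weight} and \eqref{gram}, we obtain
\begin{align*}
-(A^*x,z)_\om-(x,A^*z)_\om
&=\eom(\Tom)\varphi(\Tom)-\eom(0)\varphi(0)-\int_0^{\Tom}\eom'(s)\varphi(s)\,ds\\
&=-(B^*x,B^*z)_G+(Kx,z)_\om.
\end{align*}
Since $A_U=-A^*-K$, this is \eqref{ric}.
\end{proof}

\section{Relation with the earlier formulations}\label{Relation}

The proof is complete. In this section we only check that Theorem \ref{main} contains the statements of \cite{V1} as they are written there. We distinguish $H$ from $H'$ again.

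\bigskip
\emph{The statements.}
In \cite{V1}, an operator $C\in L(H)$ is defined as a square root in such a way that $(C\Lom y,C\Lom z)_H=\la Qy,z\ra$ for all $y,z\in H'$. If $\wJ:H\to H'$ is the Riesz isomorphism of the original scalar product, this means that $Q=\Lom C^*\wJ C\Lom$. Therefore
\begin{equation*}
K=C^*\wJ C\Lom,\qquad \la x_0,K\ILom x_1\ra=(Cx_0,Cx_1)_H,
\end{equation*}
and our groups $V(t)$ and $U(t)$ are those of \cite{V1}. Parts (a) and (c) give Theorems 3.1 and 3.3 of that paper, part (d) is its Proposition 4.2, and part (e) is the estimate of its Theorem 2.1. Its Lemma 3.2 is \eqref{VC} with $\Lom x$ and $e^{-tA^*}y$ in place of $x_0$ and $y$. Its Proposition 4.1 is \eqref{energy} with $x_0=\Lom x$ and $x_1=\Lom y$.

\bigskip
\emph{The meaning of the feedback for rough data.}
Let $x_0\in H$ and $y(s):=V(s)\ILom x_0$. This is the mild solution of $y'=-A^*y+g$ with $g=-Ky$. Both in \cite{V1} and in (b), the function $B^*y$ is defined on $(-\tau,\tau)$ as an $L^2$ limit of functions $B^*y_n$, where $y_n\in C([-\tau,\tau];D(A^*))$ and
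\begin{equation*}
y_n'=-A^*y_n+g_n,\qquad y_n(0)\to y(0)\text{ in }H',\qquad g_n\to g\text{ in }L^1(-\tau,\tau;H').
\end{equation*}
In \cite{V1} one takes $g_n\in L^1(-\tau,\tau;D(A^*))$, while we take $g_n=-Ky_n$. The limit is the same. Indeed, in both cases $y_n\to y$ uniformly in $H'$, and
\begin{equation*}
A^*\int_0^ty_n\,ds=y_n(0)-y_n(t)+\int_0^tg_n\,ds
\end{equation*}
converges in $H'$. As $A^*$ is closed, $\int_0^ty_n\,ds\to\int_0^ty\,ds$ in $D(A^*)$. Hence the two limits have the same primitive, namely $t\mapsto B^*\int_0^ty\,ds$.

\bigskip
\emph{The variation of constants formula in $H$.}
As in \cite{V1}, write $B^*=E^*(A+\lambda I)^*$ with $E\in L(G,H)$ and $\lambda$ in the resolvent set of $-A$. For $x_0\in H$, the integral $w:=\int_0^te^{(t-s)A}EFU(s)x_0\,ds$ exists in $H$ by (b), and \eqref{VC} says that
\begin{equation*}
\la w,(A+\lambda I)^*y\ra=\la U(t)x_0-e^{tA}x_0,y\ra,\qquad y\in D(A^*).
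\end{equation*}
Since $A^{**}=A$, it follows that $w\in D(A)$ and
\begin{equation*}
U(t)x_0=e^{tA}x_0+(A+\lambda I)\int_0^te^{(t-s)A}EFU(s)x_0\,ds,
\end{equation*}
which is the second form of the formula given in \cite{V1}.

\begin{rk}
Apart from the proof of Lemma \ref{slide}, section \ref{WP} does not use the integrals \eqref{gram}. So, under (H1)--(H3), Theorem \ref{main} holds for any self-adjoint $\Lom,Q\in L(H',H)$ such that $\Lom$ is coercive, $Q\ge2\om\Lom$ and
\begin{equation*}
\la\Lom A^*y,z\ra+\la\Lom y,A^*z\ra+\la Qy,z\ra=(B^*y,B^*z)_{G'},\qquad y,z\in D(A^*).
\end{equation*}
Once a weight on the control is absorbed into $B$, the equations used in \cite{MWY} and \cite{Nguyen} are of this type.
\end{rk}

\end{document}
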